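\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,mathpartir}
\usepackage[all]{xy}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\overrightarrow{\mathcal{D}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\fn}[1]{\llparenthesis #1\rrparenthesis}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\real}{\kw{real}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\letin}[2]{\kw{let}\ #1=#2\ \kw{in}\ }
\newcommand{\caseof}[1]{\kw{case}\ #1\ \kw{of}\ }
\newcommand{\matchin}[2]{\kw{match}\ #1\ \kw{with}\ #2\ \kw{in}\ }
\newcommand{\pto}{\rightharpoonup}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Lc}{\mathcal{L}_{\mathrm{sc}}}
\newcommand{\Ls}{\mathcal{L}_{\mathrm{s}}}
\newcommand{\cell}{\mathit{cell}}
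\newcommand{\ret}{\mathit{ret}}
\newcommand{\ans}{\mathit{ans}}
\newcommand{\run}{\mathit{run}}
\newcommand{\say}{\mathit{say}}
\newcommand{\hear}{\mathit{hear}}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}

\begin{document}
\title{Correctness and Uniqueness of Automatic Differentiation at All Types,
for Smooth Programs with State and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Correctness and Uniqueness of AD with State and Control}
\institute{}
\maketitle

\begin{abstract}
Forward-mode automatic differentiation (AD) is known to agree with the tangent
bundle functor on functional programs whose inputs and outputs have first order
types. We prove this agreement at all types, for a deterministic call-by-value
language with recursive types, impredicative polymorphism and higher order store,
with or without call/cc. Operations are smooth on open domains, the sign test is
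undefined at zero, and a reference is a pair of a read and a write function.
We use a fully abstract game semantics in which the plays of a type form a
manifold and a program denotes a smooth partial map.
We also prove a converse. Up to contextual equivalence, AD produces the only
program that gives correct derivatives when linked with every differentiated
client, where clients may use the store. Moreover, AD preserves and reflects
contextual equivalence. These results extend to Taylor-mode AD. With analytic
operations and total comparisons, correctness at all types still holds almost
everywhere.
\end{abstract}

\section{Introduction}
Forward-mode automatic differentiation (AD) computes derivatives by running a
program on pairs of a number and a tangent. It can be presented as a macro $\D$
that rewrites the arithmetic in a program and leaves everything else alone.
Huot, Staton and V\'ak\'ar~\cite[Thm.~2]{hsv20} proved this macro correct for a
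pure, total language with higher order functions, variants and lists. Their
theorem says that the square in Fig.~\ref{fig:intro} commutes for every term
$\Gamma\vdash t:\tau$, provided that $\Gamma$ and $\tau$ contain no function types.

\begin{figure}
\[
\xymatrix@C+10mm{
\sem{\D\Gamma}\ar[r]^{\sem{\D t}}\ar[d]_{\phi}^{\cong}
 &\sem{\D\tau}\ar[d]^{\phi}_{\cong}\\
\T\sem{\Gamma}\ar[r]_{\T\sem t}&\T\sem\tau}
\]
\caption{Correctness at first order types. Here $\T$ is the tangent bundle
functor.\label{fig:intro}}
\end{figure}

The macro itself makes sense at every type, and in the presence of effects.
In this paper we prove that a square of this form commutes at all types, with
isomorphisms as its vertical maps, for a language with recursion, polymorphism,
mutable store and control operators. We then prove that the square determines
$\D t$ up to contextual equivalence.

\subsubsection{State, higher order functions and differentiation.}
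Numerical libraries often export functions with private state. Here are two
implementations of a running mean, both of type $\kw 1\to(\real\to\real)$.
\[
\begin{array}{l@{\ }l}
\mathrm{mean}_1\defeq&\lambda\_.\,\letin{r}{\kw{new}\,\tup{0,0}}
 \lambda x.\,\caseof{!r}\tup{n,s}\to\\
&\quad r:=\tup{n+1,s+x};\ (s+x)/(n+1)\\[3pt]
\mathrm{mean}_2\defeq&\lambda\_.\,\letin{r}{\kw{new}\,\tup{0,0}}
 \lambda x.\,\caseof{!r}\tup{n,m}\to\\
&\quad\letin{m'}{m+(x-m)/(n+1)} r:=\tup{n+1,m'};\ m'
\end{array}
\]
No client can tell them apart. If we differentiate such a library separately from
its clients, three questions arise.
\begin{enumerate}
\item In what mathematical sense is $\D(\mathrm{mean}_1)$ the derivative of
$\mathrm{mean}_1$?
\item Which other programs, such as hand-written derivatives, can take its place?
\item Are $\D(\mathrm{mean}_1)$ and $\D(\mathrm{mean}_2)$ interchangeable, even
for clients that inspect and alter tangents?
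\end{enumerate}
A correctness theorem at first order types does not settle these questions,
because it concerns complete programs that have been differentiated throughout.

\subsubsection{From smooth executions to derivatives at all types.}
In the diffeological semantics of~\cite{hsv20}, the maps $\phi$ cannot be extended
to function types. The type $\D(\real\to\real)$ denotes the space of all smooth
$g:\RR^2\to\RR^2$. If $\phi$ were defined on this space, and componentwise on
contexts, then the square for $f,x\vdash f\,x$ would make the first component of
$g(a,a')$ independent of $a'$. This fails for $g(a,a')=(a',0)$.

We therefore describe a program by the numbers that it exchanges with its client.
Consider
\begin{equation}\label{eqn:example}
\lambda\tup{f,x}.\ x*f(x*x)\ :\ ((\real\to\real)*\real)\to\real .
\end{equation}
The client supplies a number $a_1$, the program calls $f$ on $b_1=a_1^2$, the
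client answers $a_2$, and the program returns $b_2=a_1a_2$. Once the shape of this
dialogue is fixed, the program is a smooth map $(a_1,a_2)\mapsto(b_1,b_2)$ between
Euclidean spaces. A dialogue with the differentiated program has a pair of numbers
in each of these positions, so it is exactly a tangent vector to the space of
dialogues.

The same description works for every type $\tau$. A program $v:\tau$ denotes a
smooth partial map $\sem v$ between manifolds, and two programs have the same
denotation exactly when they are contextually equivalent, written $\simeq$.
Our main results (Thms.~\ref{thm:full} and~\ref{thm:unique}) say that, for programs
$v:\tau$ and $u:\D\tau$,
\[
u\simeq\D v
\quad\Longleftrightarrow\quad
\sem u=\T\sem v
\quad\Longleftrightarrow\quad
\begin{array}{c}u\text{ gives the correct derivative}\\
\text{in every differentiated client of }v.\end{array}
\]
The first and last conditions do not mention the game semantics. We also obtain
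that $v\simeq v'$ if and only if $\D v\simeq\D v'$ (Cor.~\ref{cor:fa}). This
answers the three questions.

These results are for a deterministic language whose operations are smooth on open
domains and whose sign test is undefined at zero. References are pairs of read and
write functions. Clients are written in the same language as programs, so they may
use higher order store.

\subsubsection{Related work and context.}
The theorem of~\cite{hsv20} was extended to higher derivatives in~\cite{hsv22}, to
partial operations and recursive types by V\'ak\'ar~\cite{vakar20}, and further to
ML-style polymorphism by Lucatelli Nunes and V\'ak\'ar~\cite{lnv24}. Mazza and
Pagani~\cite{mp21} proved correctness almost everywhere for PCF with total
conditionals. These theorems identify the derivative at first order types, for
languages without store or control. Our partial sign test follows Abadi and
Plotkin~\cite{ap20}.

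Derivatives of higher order functions are studied in~\cite{smc21,deg22} for pure
languages with exact real arithmetic. Huot, Staton and
V\'ak\'ar~\cite[\S7]{hsv22} observe that their logical relation can give one higher
order function several derivatives. They ask about a canonical choice, and suggest
looking for it in an intensional model such as game semantics. We follow that
suggestion, and obtain a canonical derivative when clients have access to store.

On the side of effects, there are correctness proofs for AD of probabilistic
programs~\cite{adev23}, and for reverse mode with finite probability and related
effects~\cite{slv26}. De Vilhena and Pottier~\cite{dvp23} verify an AD library that
is implemented with state and handlers. We know of no earlier theorem that
identifies the derivative at all types for programs with store, or that proves its
uniqueness or the full abstraction of $\D$ in that setting.

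Our games are adapted from operational game semantics. The closest models are those
of Laird~\cite{laird07} and of Jaber and Murawski~\cite{jm21}. Abstract names for
polymorphic values come from Lassen and Levy~\cite{ll08} and Jaber and
Tzevelekos~\cite{jt16}, and the treatment of references from Abramsky, Honda and
McCusker~\cite{ahm98}. The composition and definability arguments in
\S\ref{sec:games} follow that tradition. We give them in full because we need
real-valued moves, and test clients that are uniform in those values. The view of
an execution as a composite of smooth state transformations is classical in
AD~\cite{gw08}.

\subsubsection{Summary of contributions.}
We set up the language and the usual macro in \S\ref{sec:language}, and prove
correctness for complete programs in \S\ref{sec:first} (Thm.~\ref{thm:limited}).
Under the assumptions above, our contributions are the following.
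\begin{itemize}
\item We interpret programs of all types as partial maps between manifolds, in a
fully abstract way (\S\ref{sec:games}).
\item We prove that these maps are smooth and that $\D$ is the tangent bundle
functor at all types (Thm.~\ref{thm:full}). The theorem of~\cite{hsv20} is the case
of pure programs and first order dialogues with three moves.
\item We prove that derivatives are unique (Thm.~\ref{thm:unique}) and that $\D$ is
a fully abstract translation (Cor.~\ref{cor:fa}).
\item We extend these results to Taylor mode. For analytic operations and total
comparisons, we prove correctness almost everywhere at all types
(\S\ref{sec:other}).
\end{itemize}

\section{A forward-mode AD translation with state and control}\label{sec:language}

\subsubsection{Rudiments of smooth partial maps.}
Our manifolds are countable disjoint unions $M=\biguplus_i\RR^{n_i}$, with tangent
bundles $\T M=\biguplus_i(\RR\times\RR)^{n_i}$. A \emph{smooth partial map}
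$F:M\pto N$ has an open domain, on which it is infinitely differentiable. Its
tangent map $\T F(a,a')\defeq(F(a),\mathrm{d}F_a(a'))$ is defined exactly when
$F(a)$ is. Smooth partial maps compose, and $\T$ preserves composition by the chain
rule. We write $F\subseteq G$ if $G$ extends $F$. Since domains are open and
$\T F(a,0)=(F(a),0)$, we have
\begin{equation}\label{eqn:faithful}
F\subseteq G\quad\Longleftrightarrow\quad\T F\subseteq\T G .
\end{equation}

\subsubsection{The language.}
Fix a countable set of operations that includes the usual $+$ and $*$. Each
operation $\op$ of arity $n\geq1$ denotes a smooth partial map $\RR^n\pto\RR$. It
comes with terms $\partial_i\op(x_1,\dots,x_n)$, built from variables, numerals,
operations and $\kw{let}$, that evaluate to its partial derivatives at every point
of its domain. Types and terms are given by
\[
\begin{array}{r@{\ }c@{\ }l}
\tau,\sigma,\rho&::=&\real\mid\alpha\mid(\tau_1*\dots*\tau_n)
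 \mid\{\ell_1\,\tau_1\,|\dots|\,\ell_n\,\tau_n\}\mid\mu\alpha.\tau
 \mid\forall\bar\alpha.\,\sigma\to\rho\\[3pt]
t&::=&x\mid\num a\mid\op(t_1,\dots,t_n)\mid\sign(t)\mid\lambda x.t\mid t\,t'\\
&\mid&\tup{t_1,\dots,t_n}\mid\caseof t\tup{x_1,\dots,x_n}\to t'\\
&\mid&\ell\,t\mid\caseof t\{\ell_1\,x_1\to t_1\,|\dots|\,\ell_n\,x_n\to t_n\}\\
&\mid&\kw{roll}\,t\mid\kw{unroll}\,t\mid\kw{new}\,t\mid\kw{callcc}\,t
\end{array}
\]
where $a\in\RR$, and the list $\bar\alpha$ may be empty. We identify terms and
types up to renaming of bound variables. We write $\kw1$ for the empty product,
$\kw0$ for the empty variant, $\kw{bool}$ for the variant with two cases of type
$\kw 1$, and $\kw{ref}\,\tau\defeq(\kw1\to\tau)*(\tau\to\kw1)$.

Terms carry no type annotations. Operations take reals to $\real$, and $\sign$
takes $\real$ to $\kw{bool}$. Products, variants and recursive types have their
usual rules. The other rules are as follows, with $\bar\alpha$ fresh in the first.
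\begin{mathpar}
\inferrule{\Gamma,\bar\alpha,x:\sigma\vdash t:\rho}
 {\Gamma\vdash\lambda x.t:\forall\bar\alpha.\,\sigma\to\rho}
\and
\inferrule{\Gamma\vdash t:\forall\bar\alpha.\,\sigma\to\rho\\
 \Gamma\vdash t':\sigma[\bar\tau/\bar\alpha]}
 {\Gamma\vdash t\,t':\rho[\bar\tau/\bar\alpha]}
\and
\inferrule{\Gamma\vdash t:\tau}{\Gamma\vdash\kw{new}\,t:\kw{ref}\,\tau}
\and
\inferrule{\Gamma\vdash t:(\tau\to\kw0)\to\tau}{\Gamma\vdash\kw{callcc}\,t:\tau}
\end{mathpar}
We abbreviate $(\lambda x.t')\,t$ by $\letin xt t'$, or by $t;t'$ if $x$ is unused,
and we allow tuple patterns after $\lambda$. The terms $!r$ and $r:=t$ call the two
components of a reference. Recursive types give us lists, recursive functions, and
a divergent term $\Omega$ of every type.

We write $\Lc$ for the whole language and $\Ls$ for the fragment without
$\kw{callcc}$. From now on we fix one of the two, and take all programs and clients
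from it. All results hold for both choices.

\subsubsection{Execution.}
Values are $w::=x\mid\num a\mid\tup{w_1,\dots,w_n}\mid\ell\,w\mid\kw{roll}\,w
\mid\lambda x.t$. Evaluation contexts $E$ are the usual ones for left-to-right
call-by-value evaluation. We use \emph{continuation names} $\kappa$, one of which
is called $\tp$. A \emph{command} $C=\kappa[t]$ evaluates $t$ and passes the result
to $\kappa$, and a \emph{stack} has the form $K=\kappa[E]$. In both cases we call
$\kappa$ the \emph{head}. Substituting a stack $K$ for $\kappa$ in $\kappa[t]$
gives $K[t]$.

A \emph{state} is a command together with a finite heap $H$, which maps locations
$l$ to values. States may contain the run-time terms $\kw{get}_l$,
$\kw{set}_l\,w$ and $\kw{abort}\,C$. The steps are the $\beta$-reductions for
functions, tuples, variants and $\kw{roll}$, performed on values inside a stack,
together with
\[
\begin{array}{l@{\ \longrightarrow\ }l@{\quad}l}
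K[\op(\num{a_1},\dots,\num{a_n})]&K[\num b]&\text{if }\op(a_1,\dots,a_n)=b\\
K[\sign(\num a)]&K[\kw{true}]\text{ or }K[\kw{false}]
 &\text{if }a>0\text{ or }a<0\text{, respectively}\\
K[\kw{new}\,w]&K[\tup{\lambda\_.\kw{get}_l,\lambda x.\kw{set}_l\,x}]
 &\text{storing $w$ at the first unused $l$}\\
K[\kw{get}_l]&K[H(l)]&\\
K[\kw{set}_l\,w]&K[\tup{}]&\text{storing $w$ at $l$}\\
K[\kw{callcc}\,w]&K[w\,(\lambda x.\kw{abort}\,K[x])]&\\
K[\kw{abort}\,C]&C.&
\end{array}
\]
A state is \emph{blocked} if its next redex is an operation outside its domain, or
$\sign(\num0)$.

To type a state, we assign types to locations and continuation names, and let
$\kw{abort}\,C$ have any type. Types are generalised only at $\lambda$, so the
standard proof of \emph{type safety}~\cite{wf94} applies. We use it in the
following form. Suppose that the type of every free variable is a function type or
a type variable. Then steps preserve typing, and a well typed state that cannot
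step is blocked, or has a command $\kappa[w]$, or has a command $K[f\,w]$ with $f$
a variable of function type.

\subsubsection{The AD macro.}
We put $\D\real\defeq\real*\real$ and $\D\num a\defeq\tup{\num a,\num0}$, and
\[
\begin{array}{l}
\D(\op(t_1,\dots,t_n))\defeq\op^{\D}\,\tup{\D t_1,\dots,\D t_n}\qquad\quad
\D(\sign(t))\defeq\sign^{\D}\,(\D t)\\[3pt]
\op^{\D}\defeq\lambda\tup{\tup{x_1,x_1'},\dots,\tup{x_n,x_n'}}.\,
 \tup{\op(\bar x),\ \sum_i x_i'*\partial_i\op(\bar x)}\\[3pt]
\sign^{\D}\defeq\lambda\tup{x,x'}.\,\sign(x).
\end{array}
\]
The macro fixes variables, type variables, continuation names and locations, and
commutes with every other type and term former, including the run-time ones. On the
language of~\cite{hsv20} it is, up to $\beta\eta$-equality, the macro given there
for general operations. An induction on syntax gives the following.

\begin{lemma}[Functoriality]\label{lem:macro}
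If $\Gamma\vdash t:\tau$ then $\D\Gamma\vdash\D t:\D\tau$. The macro commutes with
substitution of types, values and stacks. It sends values to values, stacks to
stacks, and $\Ls$ to $\Ls$.
\end{lemma}

\section{Semantics of differentiation for complete programs}\label{sec:first}

\subsubsection{Syntax as a manifold.}
The \emph{template} of a term, a state, or any other finite piece of syntax is what
remains when every numeral is replaced by a hole. There are countably many
templates, and the objects that share a template with $n$ holes form a copy of
$\RR^n$. So each class of syntax is a manifold. A tangent vector $\xi$ is a piece
of syntax with a pair $(a,a')$ in each hole.

We extend $\D$ to tangent vectors by
$\D(a,a')\defeq\tup{\num a,\num{a'}}$. On zero vectors this is the original macro,
and Lemma~\ref{lem:macro} holds for the extension by the same induction.

Call a map a \emph{rearrangement} if it sends each component of its domain into a
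single component, and there only copies, permutes and discards coordinates. Such a
map is smooth, and its tangent map rearranges the pairs $(a,a')$ in the same way.

\begin{lemma}[Simulation]\label{lem:sim}
The function $\mathrm{step}$, which sends a state to its successor, is a smooth
partial map. Let $\xi$ be a tangent vector at a state $S$.
\begin{enumerate}
\item If $S$ can step, then $\D\xi$ reduces in one or more steps to
$\D(\T\mathrm{step}(\xi))$.
\item If $S$ is blocked, then $\D\xi$ reduces to a blocked state.
\end{enumerate}
\end{lemma}
\begin{proof}
The position and the kind of the next redex depend only on the template, so we can
work on one component at a time. If there is no redex, then $\mathrm{step}$ is
undefined on the component.

If the redex is neither an operation nor a sign test, then $\mathrm{step}$ is a
rearrangement. Hence $\T\mathrm{step}$ applies the same rule with pairs in place of
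numerals. By Lemma~\ref{lem:macro}, $\D\xi$ has a redex of the same kind in the
translated stack, and contracting it gives $\D(\T\mathrm{step}(\xi))$.

Suppose that the redex is $\op$ applied to numerals $a=(a_1,\dots,a_n)$, with
tangents $a'$ in $\xi$. Then $\mathrm{step}$ is the product of $\op$ with the
identity on the other coordinates, which is a smooth partial map. The command of
$\D\xi$ applies $\op^{\D}$ to the pairs $(a_i,a_i')$. This first evaluates $\op$ at
$a$, and so blocks if $a$ is outside the domain. Otherwise it returns
$\T\op(a,a')$, by the assumption on $\partial_i\op$, without changing the stack or
the heap.

For a redex $\sign(\num a)$, the map $\mathrm{step}$ agrees with a rearrangement on
each of the open sets $a>0$ and $a<0$. The term $\sign^{\D}$ tests the same
number~$a$, so it gives the same answer, or blocks if $a=0$. \qed
\end{proof}

\subsubsection{Correctness for complete programs.}
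A type is \emph{numeric} if it is built from $\real$ by products. If $\sigma$ is
numeric, its closed values form a space $\RR^k$, and those of $\D\sigma$ form
$\T\RR^k$. For $y:\sigma\vdash t:\rho$ with $\sigma,\rho$ numeric, we write
$\fn t(d)=r$ if $\tp[t[d/y]]$, with the empty heap, reduces to $\tp[r]$.

\begin{theorem}[Correctness of $\D$ (limited)]\label{thm:limited}
For any term $y:\sigma\vdash t:\rho$ with $\sigma,\rho$ numeric, $\fn t$ is a smooth
partial map and $\fn{\D t}=\T\fn t$.
\end{theorem}
\begin{proof}
The map from $d$ to the initial state is smooth. Its tangent map gives tangent zero
to the numerals of $t$. It therefore sends $(d,d')$ to a vector $\xi$ such that
$\D\xi$ is the initial state of $\D t$ on input $(d,d')$.

The final states form a union of components, and reading off the result is a
rearrangement. So the inputs on which $t$ finishes in exactly $j$ steps form an open
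set, on which $\fn t$ is a composite of smooth maps. On this set,
Lemma~\ref{lem:sim} and the chain rule give $\fn{\D t}(d,d')=\T\fn t(d,d')$. If $t$
does not finish, then it blocks or runs forever, and by Lemma~\ref{lem:sim} so does
$\D t$. \qed
\end{proof}

\subsubsection{Programs, clients and derivatives.}
A \emph{program} is a closed value $v:\tau$ of a closed type, without run-time
terms. A term $\bar\alpha,\bar x:\bar\tau\vdash t:\rho$ is treated as the program
$\lambda\tup{\bar x}.t$, and this convention commutes with $\D$. A \emph{client} for
$\tau$ is a term $y:\sigma,x:\tau\vdash c:\rho$ without run-time terms, where
$\sigma,\rho$ are numeric. We write $c[v]$ for $c[v/x]$.

\begin{definition}\label{def:derivative}
Let $v,v':\tau$ and $u:\D\tau$ be programs.
\begin{itemize}
\item We write $v\lesssim v'$ if $\fn{c[v]}\subseteq\fn{c[v']}$ for all clients $c$
for $\tau$, and $v\simeq v'$ if $v\lesssim v'\lesssim v$.
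\item We call $u$ \emph{a derivative of} $v$ if $\fn{(\D c)[u]}=\T\fn{c[v]}$ for
all clients $c$ for $\tau$.
\end{itemize}
\end{definition}
The relations $\lesssim$ and $\simeq$ are contextual approximation and equivalence.
Observing only termination would give the same relations, since $\sign$ can
separate distinct results. The second notion says that $u$ can be supplied to an AD
system as the derivative of the library $v$. By Theorem~\ref{thm:limited}, $\D v$
is a derivative of $v$.

\section{Extending the semantics: games for all types}\label{sec:games}

\subsubsection{Plays.}
There are two players, P for the program and O for the client. We write X for
either of them and Y for the other. They refer to functions, stacks, types and
values of abstract type by \emph{names}, called function names, continuation names,
type names and \emph{atoms} respectively. Function names and atoms are variables,
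and type names are type variables. Each name is owned by the player who introduces
it, and each name other than a type name has a \emph{declared type}. A fresh name is
always the first unused name of its sort, and is never $\tp$.

An \emph{X-pattern} of type $\sigma$ is a value of the following form.
\begin{itemize}
\item If $\sigma=\real$, it is a numeral.
\item If $\sigma$ is a product, variant or recursive type, it is
$\tup{p_1,\dots,p_n}$, $\ell\,p$ or $\kw{roll}\,p$, with X-patterns of the
component types or the unfolded type.
\item If $\sigma$ is a function type, it is a fresh function name, declared with
type $\sigma$.
\item If $\sigma$ is a type name of X, it is a fresh atom, declared with type
$\sigma$.
\item If $\sigma$ is a type name of Y, it is an atom that Y has already introduced
with that type.
\end{itemize}
Apart from the opening, X has two kinds of \emph{legal move}.
\begin{itemize}
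\item A \emph{call} $f[\bar\alpha](p,\kappa)$ is addressed to a function name
$f:\forall\bar\alpha.\,\sigma\to\rho$ of Y. Here $\bar\alpha$ are taken to be fresh
type names, $p$ is an X-pattern of type $\sigma$, and $\kappa$ is a fresh
continuation name, declared with type $\rho$.
\item A \emph{return} $\kappa(p)$ is addressed to a continuation name $\kappa:\rho$
of Y. Here $p$ is an X-pattern of type $\rho$.
\end{itemize}

\begin{definition}
A \emph{play} of a closed type $\tau$ is a sequence $m_1\dots m_N$ of odd length.
The \emph{opening} $m_1$ is a P-pattern of type $\tau$, and the other entries are
legal moves of O and P alternately. A \emph{shape} is the template of a play.
\end{definition}
A continuation name is \emph{pending} if it has been introduced and no return has
been addressed to it. A shape is \emph{complete} if every return is addressed to
the latest pending name, and no name is pending at the end. For $\Lc$ we call all
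shapes \emph{admissible}. For $\Ls$ the admissible shapes are the complete ones.

For a shape $s$, let $\In_s$ and $\Out_s$ be the Euclidean spaces of ways to fill
the holes in the moves of O and of P, respectively. A play is then a triple
$(s,a,b)$ with $a\in\In_s$ and $b\in\Out_s$. Taking unions over the admissible
shapes of $\tau$, we get manifolds
\[
\textstyle\In(\tau)\defeq\biguplus_s\In_s\qquad\qquad
\Out(\tau)\defeq\biguplus_s\Out_s .
\]

\subsubsection{Semantics.}
A \emph{configuration} of X consists of a heap, an environment $\gamma$ and, if X
is \emph{active}, a command. The environment maps the function names and atoms of X
to values, and its continuation names to stacks.

To \emph{split} a value $w$ along a declared type $\sigma$, player X follows
$\sigma$ through the constructors of $w$. Each subvalue found at a function type or
at a type name of X is replaced by a fresh name $n$, and is recorded as $\gamma(n)$.
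Everything else is kept. There are three kinds of transition.
\begin{description}
\item[Step.] An active player takes a step as in \S\ref{sec:language}.
\item[Send.] With command $K[f\,w]$, where $f:\forall\bar\alpha.\,\sigma\to\rho$ is
a name, the player splits $w$ along $\sigma$ to get $p$. It sends
$f[\bar\alpha](p,\kappa)$ and records $\gamma(\kappa)=K$. With command $\kappa[w]$,
where $\kappa\neq\tp$, it splits $w$ along the type of $\kappa$ to get $p$, and
sends $\kappa(p)$. In both cases it becomes inactive.
\item[Receive.] On receiving $f[\bar\alpha](p,\kappa)$ or $\kappa(p)$, an inactive
player becomes active with command $\kappa[\gamma(f)\,(p\gamma)]$ or
$\gamma(\kappa)[p\gamma]$, respectively. Here $p\gamma$ is $p$ with the receiver's
own atoms replaced by their values.
\end{description}
Both players start with empty heap and environment. For a program $v:\tau$, player
P opens by splitting $v$ along $\tau$. For a client $c$ with parameter $d$, player O
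responds to an opening $p$ by running $\tp[c[d/y,p/x]]$. It \emph{halts} with result
$r$ when its command is $\tp[r]$ for a value $r$.

\begin{lemma}\label{lem:safe}
Suppose that X starts in this way and receives legal moves. Then its command, its
heap and the entries of $\gamma$ mention only names of Y, and $\tp$ if X is O. Each
$\gamma(n)$ mentions only names older than $n$. Whenever X is active, exactly one
of the following holds: it can step, it is blocked, it halts, or it sends a
uniquely determined legal move.
\end{lemma}
\begin{proof}
The claims about names are preserved by all transitions, because X replaces its own
names by their entries on receipt. We count $\tp$ as the oldest name.

For the last claim we maintain a substitution $\theta$, from the type names of X to
types over the type names of Y, with the following property. If each name of Y with
declared type $\sigma$ is given the type $\sigma\theta$, then the command and the
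heap are well typed. Moreover, for each name $n:\sigma$ of X, the entry $\gamma(n)$
is a value of type $\sigma\theta$, or a stack that expects this type.

Steps preserve the property by type safety. So does receipt: a received pattern $p$
of type $\sigma$ gives a value $p\gamma:\sigma\theta$, and $\gamma(f)$ can be
instantiated at the new type names. All free variables have function types or type
variables as their types. So type safety leaves only the listed cases, provided
that splitting yields a pattern.

In a call $K[f\,w]$, extend $\theta$ by sending the fresh $\bar\alpha$ to the types
at which the typing derivation instantiates $f$. Then $w:\sigma\theta$, and $K$
expects $\rho\theta$. Thus in a call, a return or the opening, we split a value
$w:\sigma\theta$ along $\sigma$. This yields a pattern, by induction on $w$. Indeed,
a value of type $\real$ is a numeral, a value of product, variant or recursive type
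begins with the matching constructor, and a value whose type is a type name of Y is
an atom of that type. The new entries of $\gamma$ have the required types. The
result of splitting depends on $w$ and $\sigma$ but not on $\theta$. \qed
\end{proof}

A player \emph{follows} a play if, when it is given the other player's moves in
turn, it sends exactly its own moves in the play.

\begin{definition}
Let $s$ be an admissible shape of $\tau$.
\begin{itemize}
\item For a program $v:\tau$, put $\sem v_s(a)=b$ if P, started from $v$, follows
$(s,a,b)$.
\item For a client $c$, put $\sem c_s(d,b)=(a,r)$ if O, started from $c$ and $d$,
follows $(s,a,b)$ and then halts with result $r$ without sending another move.
\end{itemize}
These are partial functions, since the players are deterministic. The
\emph{denotation} $\sem v:\In(\tau)\pto\Out(\tau)$ is the disjoint union of the maps
$\sem v_s$.
\end{definition}

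\begin{example}\label{ex:play}
For the program~\eqref{eqn:example}, the dialogue in the introduction is the play
\[
g\qquad g(\tup{f,\num{a_1}},\kappa_1)\qquad f(\num{b_1},\kappa_2)\qquad
\kappa_2(\num{a_2})\qquad\kappa_1(\num{b_2}),
\]
and for its shape $s$ we have $\sem v_s(a_1,a_2)=(a_1^2,a_1a_2)$. Other shapes
describe clients that call $g$ again from inside $f$ or, in $\Lc$, return to
$\kappa_2$ several times.
\end{example}

\subsubsection{Composition.}
The result of linking a program with a client can be read off from their
denotations.

\begin{lemma}[Composition]\label{lem:comp}
We have $\fn{c[v]}(d)=r$ if and only if there is a play $(s,a,b)$ of admissible
shape with $\sem v_s(a)=b$ and $\sem c_s(d,b)=(a,r)$.
\end{lemma}
\begin{proof}
Run the two players against each other, passing each move from one to the other.
This joint run is deterministic. It produces a play exactly when both players
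follow that play. We compare it with the execution of $c[v]$, keeping the locations
of the two players apart and identifying states up to renaming of locations.

By Lemma~\ref{lem:safe}, repeatedly replacing names by their entries in the two
environments terminates. Write $(-)^*$ for the resulting substitution, which fixes
$\tp$. Apply it to the active command and to the union of the heaps, and call the
result the \emph{linked state}. After the opening, the linked state is the initial
state of $c[v]$ on input $d$.

A step of the active player is one step of the linked state. This is because
$(-)^*$ preserves values and stacks, and commutes with each rule. Similarly, if the
active player is blocked then so is the linked state.

A move leaves the linked state unchanged. A call takes the sender's command
$K[f\,w]$ to the receiver's command $\kappa[\gamma(f)\,(p\gamma)]$, and we have
$\kappa^*=K^*$, $\gamma(f)^*=f^*$ and $(p\gamma)^*=p^*=w^*$. A return takes
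$\kappa[w]$ to $\gamma(\kappa)[p\gamma]$, and we have $\gamma(\kappa)^*=\kappa^*$
and again $(p\gamma)^*=w^*$.

There cannot be infinitely many consecutive moves without a step. After a call to
$f$, either $\gamma(f)$ is a $\lambda$-abstraction and a step follows, or it is an
older name and a call to that name follows. If a return to $\kappa$ is immediately
followed by a return, the latter is addressed to the head of $\gamma(\kappa)$, which
is older than $\kappa$. So a sequence of consecutive moves consists of finitely
many returns followed by finitely many calls.

By Lemma~\ref{lem:safe}, the joint run halts, blocks or is infinite. We have shown
that $c[v]$ then finishes with the same result, blocks or runs forever,
respectively.

It remains to see that in $\Ls$ a halting run has a complete shape. List $\tp$
followed by the pending names in order of introduction. We claim that the head of
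the active command is the last name in this list, and that the head of
$\gamma(\kappa)$ is the predecessor of $\kappa$, for each pending $\kappa$. Steps
preserve this, since without $\kw{callcc}$ they never change the head. A call
appends a name and preserves the claim. A return is addressed to the head, so it
removes the last name and preserves the claim too. When O halts the head is $\tp$,
so no name is pending. \qed
\end{proof}

\subsubsection{Definability.}
We next construct a client that computes the whole map $\sem v_s$. Its parameter
supplies the numbers that O sends, and its result lists the numbers that P sends.
In \S\ref{sec:correctness} we will differentiate this client.

\begin{lemma}[Definability]\label{lem:def}
For each admissible shape $s$ there is a client $c_s$ such that
$\sem{c_s}_s(a,b)=(a,b)$ for all $a\in\In_s$ and $b\in\Out_s$, and $\sem{c_s}_{s'}$
is nowhere defined for $s'\neq s$.
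\end{lemma}
\begin{proof}
Let $s=m_1\dots m_N$, let $p_i$ be the pattern in $m_i$, and for $i>1$ let $n_i$ be
the name to which $m_i$ is addressed. Attach variables $y_1,\dots,y_h$ to the holes
of O, and $z_1,\dots,z_k$ to the holes of P.

\emph{Representing names.}
The client instantiates all type names of O with $\real$. We write $\sigma^\circ$
for the effect of this on a declared type, and represent the $j$-th atom of O by
$\num j$. The function names and atoms of P serve as variables of the client. For
each function name $f:\sigma$ of O there will be a reference
$\cell_f:\kw{ref}\,\sigma^\circ$, and for each continuation name $\kappa:\rho$ of O
a reference $\cell_\kappa:\kw{ref}(\rho^\circ\to\kw1)$. A cell is \emph{dead} if it
holds $\lambda\_.\Omega$.

For even $i$, obtain a value $\hat p_i$ from $p_i$ by filling the holes with their
variables, replacing the atoms of O by their numerals, and replacing each function
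name $f$ by $\lambda x.\,(!\cell_f)\,x$.

For odd $i$, let $\matchin{x}{p_i}t$ be the term that takes $x$ apart along $p_i$
with $\kw{case}$ and $\kw{unroll}$, and then runs $t$. It binds the variables of the
holes, and the fresh function names and atoms of $p_i$, to the corresponding parts
of $x$. It runs $\Omega$ on an unexpected label. Where $p_i$ has the $j$-th atom of
O, it finds an integer $j'$, and runs $\Omega$ unless the sign of
$\frac12-(j'-j)^2$ is positive. Two patterns of the same type, played after the same
moves, first differ in template at a label or at an old atom. So matching a received
pattern succeeds exactly when its template is $p_i$.

For a continuation name $\kappa:\rho$ of P, or for $\kappa=\tp$ with
$\rho=\real^k$, we define a term $\kw{with}_\kappa(t):\rho^\circ$ that binds a
variable $\ret_\kappa:\rho^\circ\to\kw1$ in $t:\kw1$:
\[
\begin{array}{l@{\quad}l}
\text{in }\Lc:&\kw{callcc}\,\big(\lambda q.\,
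 \letin{\ret_\kappa}{(\lambda x.\,\caseof{q\,x}\{\,\})}(t;\,\Omega)\big)\\[3pt]
\text{in }\Ls:&\letin{\ans_\kappa}{\kw{new}\,(\lambda\_.\Omega)}\\
&\letin{\ret_\kappa}{(\lambda x.\,\ans_\kappa:=\lambda\_.x)}
 (t;\,(!\ans_\kappa)\,\tup{}).
\end{array}
\]

\emph{The client.}
For even $i$, put
\[
\say_i\defeq
\begin{cases}
\letin{x}{f\,\hat p_i}(!\cell_\kappa)\,x&\text{if }m_i=f[\bar\alpha](p_i,\kappa),\\
\ret_\kappa\,\hat p_i&\text{if }m_i=\kappa(p_i).
\end{cases}
\]
For odd $i$, define $\run_i:\kw1$, and $\hear_i$ when $i>1$, by downward induction:
\[
\begin{array}{r@{\ }c@{\ }l}
\run_N&\defeq&\matchin{x}{p_N}\ret_\tp\,\tup{z_1,\dots,z_k}\\[3pt]
\run_i&\defeq&\matchin{x}{p_i}\kw{alloc}_{i+1}\ \kw{in}\
 (\cell_{n_{i+2}}:=\hear_{i+2};\ \say_{i+1})\\[3pt]
\hear_i&\defeq&
\begin{cases}
\lambda x.\,(\cell_{n_i}:=\lambda\_.\Omega);\ \kw{with}_\kappa(\run_i)
 &\text{if }m_i=f[\bar\alpha](p_i,\kappa),\\
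\lambda x.\,(\cell_{n_i}:=\lambda\_.\Omega);\ \run_i&\text{if $m_i$ is a return.}
\end{cases}
\end{array}
\]
Here $\kw{alloc}_{i+1}$ binds $\cell_n$ to a new dead cell for each function or
continuation name $n$ introduced by $m_{i+1}$. Finally, put
\[
c_s\defeq\caseof y\tup{y_1,\dots,y_h}\to\kw{with}_\tp(\run_1).
\]
The code for each move lies within the scope of the bindings made for all earlier
moves. The type names introduced by a call $m_i$ of P are bound by typing $\hear_i$
at the polymorphic type stored in $\cell_{n_i}$. So $c_s$ is well typed.

\emph{Its behaviour.}
Fix the parameter $a$. We show the following by induction on odd $i$. Suppose that
P has played $m_1,m_3,\dots,m_i$ with any numerals. Then O has played
$m_2,m_4,\dots,m_{i-1}$ with the numerals given by $a$, and it reaches $\run_i$ with
$x$ bound to the received value and every $\cell_n$ dead. In $\Ls$, moreover, its
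stack is
\[
K_\kappa\defeq\kappa[\,\square;\,(!\ans_\kappa)\,\tup{}\,],
\]
where $\kappa$ is the latest pending name, or $\tp$ if there is none.

This holds for $i=1$. Suppose that it holds for $i<N$. The match succeeds, and
$\cell_{n_{i+2}}$ becomes the only live cell. Splitting $\hat p_{i+1}$ gives back
$p_{i+1}$, with numerals from $a$. So if $m_{i+1}$ is a call, then $\say_{i+1}$
sends it. If $m_{i+1}$ is a return to $\kappa$, then $\say_{i+1}$ leads to the
command $\kappa[\hat p_{i+1}]$, which sends it. In $\Lc$ this is because
$\kw{with}_\kappa$ captured the stack $\kappa[\square]$. In $\Ls$ it is because
$\kappa$ is the latest pending name, by completeness, so the stack is $K_\kappa$.

When P plays $m_{i+2}$, the client calls the contents of $\cell_{n_{i+2}}$. This
kills the cell and reaches $\run_{i+2}$. We check the stack in $\Ls$. If $m_{i+2}$
is a call introducing $\kappa$, the stack is $K_\kappa$ by the definition of
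$\kw{with}_\kappa$. Otherwise $m_{i+2}$ returns to a name introduced by a call
$m_{j+1}$. Then $\run_{i+2}$ has the same stack as $\run_j$ had, because
$\say_{j+1}$ and the call to the cell are in tail position. By completeness, the
pending names after $m_{i+2}$ are those after $m_j$. This finishes the induction.

At $i=N$, the same reasoning about $\ret_\tp$ shows that the client halts with the
numerals of P as its result. If P ever departs from $s$, then it addresses a name
whose cell is dead, or its pattern fails to match. In both cases the client
diverges. So the client halts after plays of shape $s$ and after no others. \qed
\end{proof}

\begin{proposition}[Full abstraction of the semantics]\label{prop:fa}
For programs $v,v':\tau$, we have $v\lesssim v'$ if and only if
$\sem v\subseteq\sem{v'}$.
\end{proposition}
\begin{proof}
If $\sem v\subseteq\sem{v'}$ then $v\lesssim v'$ by Lemma~\ref{lem:comp}. The
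converse follows from the equation
\begin{equation}\label{eqn:test}
\fn{c_s[v]}=\sem v_s ,
\end{equation}
which holds for every program $v$ by Lemmas~\ref{lem:comp} and~\ref{lem:def}. \qed
\end{proof}

\section{Correctness and uniqueness of forward AD}\label{sec:correctness}
We first identify the plays of $\D\tau$ with tangent vectors to the plays of
$\tau$. We then prove correctness, and deduce uniqueness and full abstraction.

\subsubsection{The canonical isomorphisms.}
A tangent vector to a play has a pair $(a,a')$ in each hole. We apply $\D$ to it by
applying $\D$ to its patterns and declared types.

\begin{lemma}\label{lem:iso}
For every closed type $\tau$, the macro $\D$ is a bijection from tangent vectors to
plays of $\tau$ onto plays of $\D\tau$. It induces a bijection $s\mapsto\D s$ on
shapes, which preserves and reflects admissibility.
\end{lemma}
\begin{proof}
Suppose that the same names have been introduced on the two sides, with declared
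types related by $\D$. Then $\D$ is a bijection from tangent vectors to X-patterns
of type $\sigma$ onto X-patterns of type $\D\sigma$, by induction on the size of
patterns. Indeed, the patterns of type $\D\real$ are exactly the pairs of numerals.
For any other $\sigma$, the type $\D\sigma$ has the same outermost form, and $\D$
commutes with unfolding recursive types. Corresponding patterns introduce the same
names, again with declared types related by $\D$.

The first claim follows by induction on the length of plays. Two tangent vectors
have the same shape exactly when their images do. Admissibility depends only on the
continuation names, which are unchanged. \qed
\end{proof}

We thus have isomorphisms $\phi:\In(\D\tau)\to\T\In(\tau)$ and
$\phi:\Out(\D\tau)\to\T\Out(\tau)$, inverse to $\D$. They read each pair of numerals
at an occurrence of $\D\real$ as a number and its tangent. We omit them from
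equations.

\subsubsection{Correctness at all types.}
The standing assumptions of \S\ref{sec:language} remain in force.

\begin{theorem}[Correctness of $\D$ (full)]\label{thm:full}
In each of $\Ls$ and $\Lc$, for any closed type $\tau$ and any program $v:\tau$,
the denotation $\sem v$ is a smooth partial map, and the following square of
partial maps commutes.
\[
\xymatrix@C+10mm{
\In(\D\tau)\ar@{-^>}[r]^{\sem{\D v}}\ar[d]_{\phi}^{\cong}
 &\Out(\D\tau)\ar[d]^{\phi}_{\cong}\\
\T\In(\tau)\ar@{-^>}[r]_{\T\sem v}&\T\Out(\tau)}
\]
Likewise, for any client $c$ and admissible shape $s$, the map $\sem c_s$ is a
smooth partial map and $\sem{\D c}_{\D s}=\T\sem c_s$.
\end{theorem}
\begin{proof}
Fix an admissible shape $s$. Configurations and moves are pieces of syntax, so they
form manifolds. At a given position in $s$, receiving is a map from a move and a
configuration to a configuration. Sending is a map from a configuration to a move
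and a configuration, defined on a union of components. Neither inspects a numeral,
so both are rearrangements.

Their tangent maps are carried by $\D$ to receiving and sending at the
corresponding position in $\D s$. For receiving, this holds because $\D$ commutes
with substitution. For sending, note that $\D$ preserves the forms $K[f\,w]$ and
$\kappa[w]$. Moreover, for a tangent vector $w$ to a value, splitting $\D w$ along
$\D\sigma$ gives the $\D$-image of the pattern and the entries obtained by splitting
$w$ along $\sigma$. This follows by induction on $w$, with the same cases as in
Lemma~\ref{lem:iso}. For steps we have Lemma~\ref{lem:sim}, as they leave the
environment unchanged.

Now run $v$ along $s$ with input $a\in\In_s$, and run $\D v$ along $\D s$ with input
$(a,a')$. The opening of $v$, and the configuration after it, do not depend on $a$.
The $\D$-images of their zero vectors are the opening and the configuration of
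$\D v$. Starting from these zero vectors and $(a,a')$, apply the tangent map of each
transition of $v$ in turn. By the previous paragraph and induction, the run of
$\D v$ passes through the $\D$-images of the resulting tangent vectors to
configurations. The moves that it sends are the $\D$-images of the resulting tangent
vectors to moves.

Suppose that $\sem v_s(a)$ is defined. Record how many steps the run takes between
consecutive moves. Compose the transitions with these fixed numbers of steps,
restrict each send to the components where its move has the template required by
$s$, and collect the numerals sent. This is a smooth partial map
$G:\In_s\pto\Out_s$. It is defined at $a$, and $G\subseteq\sem v_s$. Hence
$\sem v_s$ is defined and smooth near $a$. By the chain rule,
\[
\sem{\D v}_{\D s}(a,a')=\T G(a,a')=\T\sem v_s(a,a').
\]

Suppose that $\sem v_s(a)$ is undefined. By Lemma~\ref{lem:safe}, at some point the
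run blocks, takes steps forever, or sends a move that departs from $s$. In the first
two cases the run of $\D v$ does the same, by Lemma~\ref{lem:sim}. In the third it
departs from $\D s$, by Lemma~\ref{lem:iso}. So $\sem{\D v}_{\D s}(a,a')$ is
undefined. Every admissible shape of $\D\tau$ is of the form $\D s$, so the square
commutes.

For a client, the input is $(d,b)$, and we start and finish as in
Theorem~\ref{thm:limited}. There are two more ways to be undefined: the client may
halt before the end of $s$, or send a move after it. Both depend only on the
template of a configuration and are preserved by $\D$. The rest of the argument is
unchanged. \qed
\end{proof}

The theorem describes $\D v$ on every admissible play of $\D\tau$. This includes
plays in which the client's functions are not derivatives of anything, such as
$(a,a')\mapsto(a',0)$.

\begin{example}[Derivatives of functionals]
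For Ex.~\ref{ex:play}, the theorem says that the differentiated program sends the
tangents $b_1'=2a_1a_1'$ and $b_2'=a_1'a_2+a_1a_2'$. To perturb a smooth argument
$f$ in a direction $h$, the client answers $a_2=f(b_1)$ and
$a_2'=f'(b_1)b_1'+h(b_1)$. Then $b_2'$ is the directional derivative of
$(f,x)\mapsto xf(x^2)$ at $(f,a_1)$ along $(h,a_1')$.
\end{example}

\begin{example}[The first order theorem]
We recover~\cite[Thm.~2]{hsv20}. The language used there embeds in $\Ls$, with lists
as recursive types and the list fold as a recursive function that $\D$ fixes. Let
$\bar x:\Gamma\vdash t:\rho$ be one of its terms, with $\Gamma$ and $\rho$ first
order. The patterns of a first order type are its closed values. They form the
manifold that interprets the type in~\cite{hsv20}, and our $\phi$ is the isomorphism
used there. Apply Theorem~\ref{thm:full} to $\lambda\tup{\bar x}.t$ and the plays
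$f\ \ f(p,\kappa)\ \ \kappa(p')$. It says that the function computed by $\D t$ is
the tangent map of the function computed by $t$.

These functions are the diffeological denotations, by the usual adequacy argument.
Relate numerals to their values, and relate tuples, variants and lists
componentwise. Relate a value $w$ to a smooth function $F$ if $w\,w'$ evaluates to a
value related to $F(e)$ whenever $w'$ is related to $e$. By induction on typing,
with an inner induction on the list for folds, each term evaluates in a related
environment to a value related to its denotation. At first order types the relation
is the identification above.
\end{example}

\subsubsection{Uniqueness of derivatives.}
Definition~\ref{def:derivative} tests a candidate derivative only against clients
of the form $\D c$. These turn out to determine its behaviour against all clients.

\begin{theorem}[Uniqueness of derivatives]\label{thm:unique}
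In each of $\Ls$ and $\Lc$, for any closed type $\tau$ and programs $v:\tau$ and
$u:\D\tau$, the following are equivalent.
\begin{enumerate}
\item $u$ is a derivative of $v$, in the sense of Definition~\ref{def:derivative}.
\item $\sem u=\T\sem v$, modulo the isomorphisms $\phi$.
\item $u\simeq\D v$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (1), and let $s$ be an admissible shape of $\tau$. By Lemma~\ref{lem:def},
$\sem{c_s}_s$ is the identity, and $\sem{c_s}_{s'}$ is nowhere defined for
$s'\neq s$. By Theorem~\ref{thm:full} for clients and Lemma~\ref{lem:iso}, the
denotation of $\D c_s$ is the identity at the shape $\D s$, and is nowhere defined
at every other admissible shape of $\D\tau$. So Lemma~\ref{lem:comp}, at the type
$\D\tau$, gives $\fn{(\D c_s)[u]}=\sem u_{\D s}$. Using (1)
and~\eqref{eqn:test}, we get
\[
\sem u_{\D s}=\fn{(\D c_s)[u]}=\T\fn{c_s[v]}=\T\sem v_s .
\]
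This proves (2).

Assume (2). Then $\sem u=\sem{\D v}$ by Theorem~\ref{thm:full}, and (3) follows by
Proposition~\ref{prop:fa}.

Assume (3), and let $c$ be a client for $\tau$. Then $\D c$ is a client for
$\D\tau$. By Lemma~\ref{lem:macro} and Theorem~\ref{thm:limited},
\[
\fn{(\D c)[u]}=\fn{(\D c)[\D v]}=\fn{\D(c[v])}=\T\fn{c[v]} .
\]
This proves (1). \qed
\end{proof}

\begin{corollary}[Full abstraction of $\D$]\label{cor:fa}
In each of $\Ls$ and $\Lc$, for programs $v,v'$ of any closed type, we have
$v\lesssim v'$ if and only if $\D v\lesssim\D v'$. Hence $v\simeq v'$ if and only if
$\D v\simeq\D v'$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:fa} and Theorem~\ref{thm:full}, the two conditions say that
$\sem v\subseteq\sem{v'}$ and that $\T\sem v\subseteq\T\sem{v'}$. These are
equivalent by~\eqref{eqn:faithful}. \qed
\end{proof}

\begin{example}[Running means]
Include division among the operations. Both $\mathrm{mean}_1$ and $\mathrm{mean}_2$
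answer every call immediately. They answer a call to the outer function with a fresh
function name, and a call to such a name with the mean of the numbers sent to it so
far. So they have the same denotation, and
$\D(\mathrm{mean}_1)\simeq\D(\mathrm{mean}_2)$. We did not need an invariant
relating the stored tangents.
\end{example}

\section{Higher derivatives and total comparisons}\label{sec:other}

\subsubsection{Taylor mode.}
The macros of~\cite{hsv22} replace $\T$ by the functor $\mathcal J$ of $R$-jets at
$0$ of smooth maps out of $\RR^k$. Here $\mathcal J\RR=\RR^e$ with
$e=\binom{R+k}{k}$. Define $\D_{\mathcal J}$ like $\D$, with the following changes.
It sends $\real$ to $\real^e$, and a numeral to its constant jet. The sign test
looks at the base point of a jet. The term $\op^{\D}$ is replaced by a closed
$\lambda$-abstraction that computes $\mathcal J\op$ without effects, and blocks when
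the base point is outside the domain of $\op$.

\begin{proposition}
Theorems~\ref{thm:limited}, \ref{thm:full} and~\ref{thm:unique} and
Corollary~\ref{cor:fa} hold with $\D_{\mathcal J}$ and $\mathcal J$ in place of $\D$
and $\T$, also in Definition~\ref{def:derivative}.
\end{proposition}
\begin{proof}
The proofs use the following facts about $\T$, all of which hold for $\mathcal J$.
It preserves identities, composition, finite products and disjoint unions, so it
acts on a rearrangement by rearranging blocks of $e$ coordinates. It sends a
constant map to the constant map at the corresponding constant jet. The map
$\mathcal JF$ is defined exactly over the domain of $F$, and depends only on the
germ of $F$ at the base point. Finally, $F$ can be recovered from $\mathcal JF$ on
constant jets, which gives~\eqref{eqn:faithful}. So the proofs apply with $e$-tuples
in place of pairs. \qed
\end{proof}

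\subsubsection{Total comparisons.}
Now add a test $(t\leq0):\kw{bool}$ that is defined on all numerals, with
$\D(t\leq0)\defeq(\lambda\tup{x,x'}.\,x\leq0)\,(\D t)$. Denotations are defined as
before, but need not be smooth. The stability argument of Mazza and
Pagani~\cite{mp21} can be applied to each shape.

\begin{proposition}
Suppose that all operations are real analytic on their open domains. For any program
$v$ with total comparisons, of any closed type, and any admissible shape $s$, there
is a Lebesgue null set $Z\subseteq\In_s$ with the following property. If
$\sem v_s(a)$ is defined and $a\notin Z$, then $\sem v_s$ is defined and smooth near
$a$, and $\sem{\D v}_{\D s}(a,a')=\T\sem v_s(a,a')$ for all $a'$.
\end{proposition}
\begin{proof}
For a finite list $\pi$ of booleans, consider the \emph{forced} machine that takes
the outcomes of successive comparisons from $\pi$, and blocks if there are none
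left. A forced comparison is a rearrangement. So Lemma~\ref{lem:sim} and the proof
of Theorem~\ref{thm:full} apply to this machine, and all its transitions are
analytic. Hence the inputs on which it follows $s$, using exactly the list $\pi$,
form an open set $U_\pi$. On $U_\pi$, its output $G_\pi$ is analytic, and so is the
number $g_{\pi,j}$ examined by the $j$-th comparison.

Let $Z$ be the union of the zero sets of the $g_{\pi,j}$, taken within those
connected components of $U_\pi$ on which $g_{\pi,j}$ is not identically zero. The
zero set of a nonzero analytic function on a connected open set is null. The union
is countable, so $Z$ is null.

Suppose that $a\notin Z$ and that $\sem v_s(a)$ is defined, with outcomes $\pi$.
Then $a\in U_\pi$, and each $g_{\pi,j}$ is nonzero at $a$ or vanishes near $a$. So
for inputs near $a$ the forced run is the true run, and $\sem v_s=G_\pi$ there. The
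forced run of $\D v$ on $(a,a')$ examines the numbers $g_{\pi,j}(a)$, so it too is
the true run. Its output is $\T G_\pi(a,a')$. \qed
\end{proof}

Corollary~\ref{cor:fa} fails for this extension, by a well known
example~\cite{mp21}. The programs $\lambda x.x$ and
$\lambda x.\,\kw{if}\ x=0\ \kw{then}\ \num0\ \kw{else}\ x$ are equivalent, but their
translations differ on $\tup{\num0,\num1}$.

\section{Discussion and future work}

\subsubsection{Summary.}
For a deterministic language of smooth programs with recursive types, polymorphism
and higher order store, with or without call/cc, forward AD is the tangent bundle
functor at all types (Thm.~\ref{thm:full}). The reason is that each finite
interaction involves finitely many numbers, and every transition acts smoothly on
them. Stateful clients can reproduce any admissible interaction, uniformly in those
numbers. Differentiating these clients shows that no other derivative is possible
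(Thm.~\ref{thm:unique}).

\subsubsection{Connection to AD implementation.}
Theorem~\ref{thm:unique} gives the exact proof obligation for a hand-written
derivative of a library. It is correct for all clients precisely when it is
contextually equivalent to the generated one. Corollary~\ref{cor:fa} allows a
compiler to apply any equivalence-preserving optimisation before differentiation,
even if the result is later linked with code that manipulates tangents directly.
Both statements concern exact real arithmetic.

\subsubsection{Other language features.}

\paragraph{Native references.}
Our references have no equality test, and a client can implement $\kw{ref}\,\tau$
with any pair of functions. Native references at a polymorphic interface can
disclose hidden types~\cite{jt16}, so they would need a richer notion of play.

\paragraph{Weaker clients.}
Lemma~\ref{lem:def} stores functions. We have not proved uniqueness or full
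abstraction for pure clients, or for clients with only first order store. The
visibility condition of~\cite{jm21} may help with the second case.

\paragraph{Nondeterminism.}
Full abstraction fails if we add an internal choice $\oplus$ and observe possible
results. The programs $\lambda x.\,(x\oplus\num0)$ and
$\lambda x.\,((\sign(x);x)\oplus\num0)$ have the same possible results on every
input, and no other effects. After differentiation, only the first can return
$\tup{\num0,\num1}$ on input $\tup{\num0,\num1}$. Choices that are requested from
the client through a function argument are covered by our theorems, as are input
and output.

\end{document}
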